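\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newproof{prf}{Proof}

\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\size}{\mathbf{size}}
\newcommand{\ExList}{\operatorname{ExList}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the necessity of $\delta$-independent Occam algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Board and Pitt (1990) proved that a polynomially PAC learnable class that is closed under exception lists has an Occam algorithm. Keinath-Esmail (2023) gave a version in which the algorithm receives only the sample and its complexity bound does not involve the confidence parameter $\delta$. We give a short proof of this version from the definitions. One expectation, estimated in two ways, bounds the VC dimension of the patched hypotheses directly by the learner's sample size plus the number of exceptions, up to a factor of five. The resulting bound holds at every sample size and is linear in the size of the target. Like the earlier algorithms, ours is randomised. An appendix, which the main proof does not use, removes the randomness.
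\end{abstract}

\begin{keyword}
Occam algorithms \sep PAC learning \sep VC dimension \sep exception lists
\MSC[2010] 68Q32
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An Occam algorithm fits a sample of $m$ examples with a hypothesis from a class whose VC dimension is sublinear in $m$. Blumer et al.\ \cite{blumer} proved that such an algorithm is a PAC learner, and asked whether every polynomially learnable class has one. Board and Pitt \cite{board} answered positively for classes closed under exception lists. They run the learner on the uniform distribution over the sample and patch its mistakes. Their algorithm is told the target size $s$ and a confidence parameter $\delta$, and its dimension bound depends on $\delta$. Keinath-Esmail \cite[Theorem 7]{keinath} removed both inputs and the dependence on $\delta$.

The argument in \cite{keinath} has four stages. It first converts the learner to a model in which $s$ and $\delta$ are unknown. It then uses the theorem that the concepts of bounded size in a learnable class have polynomially bounded VC dimension $d$. Next it applies Board and Pitt's inequality $d_\ell/\log d_\ell\le d+\ell+2$, a consequence of Sauer's lemma, to the dimension $d_\ell$ after $\ell$ exceptions. Finally it absorbs the logarithm by a case analysis and a change of exponent.

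In this paper we need none of these stages. Lemma \ref{lem:dimension} passes directly from the learner to the dimension of the patched hypotheses, with no logarithm. The unknown $s$ is handled by a single inequality: if the learner is run for a guessed size $y$, then with high probability there are at most $sm/y$ exceptions, whether or not the guess is large enough. The proof invokes no outside result.

Several ideas are borrowed. The sample-and-patch construction and the balancing of its two costs are Board and Pitt's. Choosing unknown parameters as a function of the sample length goes back to Haussler et al.\ \cite{haussler} and is also used in \cite{keinath}. Keeping the best of several runs is standard. Lemma \ref{lem:dimension} adapts the random-labelling lower bounds on sample size \cite{blumer,ehrenfeucht}, together with the enumeration of all labellings of a sample used by Benedek and Itai \cite{benedek}. Li, Tromp and Vit\'anyi \cite{li} similarly charge a hypothesis for its examples plus its exceptions. Their bound concerns Kolmogorov complexity, for deterministic learners on discrete domains, and depends on the confidence parameter.

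Section \ref{sec:definitions} fixes the definitions, and Section \ref{sec:proof} contains the whole proof.

\subsection{A note on randomisation}
\label{sec:note}

The Occam algorithms of \cite{board} and \cite{keinath} draw examples at random from their input. The proof in \cite{keinath} treats the exception list as always short, but an unlucky run may draw the same example every time and produce a long list. Some probability of failure is therefore implicit in that construction, and we state ours explicitly. Our algorithm always halts in polynomial time and is always consistent. On every sample, its output lies in a prescribed class of small dimension except with probability $2^{-m}$.

After the proof we note two one-line variants in which \emph{every} output lies in that class. The appendix goes further and gives deterministic algorithms, using heavier published tools.

\section{Notation and definitions}
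\label{sec:definitions}

\subsection{Terminology}

We use the setting of \cite{keinath}. A concept class $\mathcal C$ consists of families $C_n$ of subsets of domains $X_n\subseteq\mathbb R^n$, a representation of these concepts, and a positive integer $\size(c)$ for each concept $c$. Membership in a represented concept is decidable in polynomial time. As in \cite{board,keinath}, the size of a hypothesis is at most the running time of an algorithm that outputs it.

We identify sets with their indicator functions. An \emph{$m$-sample} of $c\in C_n$ is a sequence of $m$ examples $(x,c(x))$ with $x\in X_n$; it determines $n$. A hypothesis is \emph{consistent} with the sample if it agrees with every label. The \emph{error} of $h$ under a distribution $\mathcal P$ is $\mathcal P(h\triangle c)$, where $\triangle$ is symmetric difference. Randomised algorithms may draw uniformly from their sample.\footnote{To do this with fair coins, first repeat examples until the length is a power of two. This at most doubles $m$.}

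\subsection{Vapnik-Chervonenkis dimension}

\begin{definition}
A family $H$ \emph{shatters} a finite set $S$ if every subset of $S$ equals $h\cap S$ for some $h\in H$. The \emph{VC dimension} $\VC(H)$ is the supremum of $|S|$ over all shattered sets $S$.
\end{definition}

\subsection{Polynomial learnability}

We use the functional model. The other usual models define the same learnable classes \cite{haussler}.

\begin{definition}
\label{def:learnable}
$\mathcal C$ is \emph{polynomially learnable} if there are a polynomial-time, possibly randomised, algorithm $L$ and a sample size $m_L(\epsilon,\delta,n,s)$, polynomial in $1/\epsilon$, $1/\delta$, $n$ and $s$, with the following properties. The algorithm maps samples of concepts in $C_n$ to hypotheses in $C_n$. For every $c\in C_n$ of size at most $s$ and every distribution on $X_n$, given $m_L(\epsilon,\delta,n,s)$ independent examples of $c$, its output has error at most $\epsilon$ with probability at least $1-\delta$.
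\end{definition}

For integers $y\ge2$ we write
\[
 t(n,y)=m_L(1/y,1/y,n,y).
\]
Thus $t(n,y)$ examples suffice to learn a target of size at most $y$ to error $1/y$, with probability at least $1-1/y\ge1/2$.

\subsection{Occam algorithms}

\begin{definition}
\label{def:occam}
A \emph{$\delta$-independent Occam algorithm} for $\mathcal C$ is a polynomial-time algorithm, whose only input is a sample, for which there are a polynomial $p$, a constant $0\le\alpha<1$ and classes $H_{s,n,m}$ with
\[
 \VC(H_{s,n,m})\le p(s,n)\,m^\alpha\qquad\text{for all }s,n,m\ge1,
\]
such that on every $m$-sample of a concept in $C_n$ of size at most $s$:
\begin{enumerate}
\item[(a)] the output is a hypothesis in $C_n$ consistent with the sample;
\item[(b)] the output belongs to $H_{s,n,m}$.
\end{enumerate}
A randomised algorithm must satisfy (a) on every run, and (b) with probability at least $1-2^{-m}$ over its own coins.
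\end{definition}

For a deterministic algorithm one may take $H_{s,n,m}$ to be the set of its outputs, which gives the wording of \cite{blumer} and \cite[Definition 5]{keinath}.

\subsection{Exception lists}

\begin{definition}
$\mathcal C$ is \emph{closed under exception lists} if some algorithm $\ExList$, given $h\in C_n$ and a finite $E\subseteq X_n$, outputs $h\triangle E$ as a concept of $C_n$ in time polynomial in $n$, $\size(h)$ and $|E|$.
\end{definition}

The concepts of size at most $z$, patched at no more than $\ell$ points, form the class
\[
 C_n(z,\ell)=\{h\triangle E:\ h\in C_n,\ \size(h)\le z,\ E\subseteq X_n,\ |E|\le\ell\}.
\]

\section{Necessity of Occam algorithms}
\label{sec:proof}

Fix a learner $L$ for $\mathcal C$. If $C_n(z,\ell)$ shatters a set, then $L$ can approximately recover a random subset of it from only $t(n,z)$ label bits. This forces the set to be small.

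\begin{lem}
\label{lem:dimension}
For all integers $n\ge1$ and $z\ge5$ and all $\ell\ge0$,
\[
 \VC\bigl(C_n(z,\ell)\bigr)\le5\bigl(t(n,z)+\ell+1\bigr).
\]
\end{lem}

\begin{prf}
Let $S$ be a shattered set of $d\ge1$ points, and put $t=t(n,z)$. For each $f\subseteq S$, fix $h_f\in C_n$ of size at most $z$ that differs from $f$ on at most $\ell$ points of $S$. Choose $f\subseteq S$ uniformly. Independently draw $t$ uniform points of $S$, label them by $h_f$, and run $L$. Let $g$ be the intersection of its output with $S$.

With probability at least $1/2$, the sets $g$ and $h_f$ differ on at most $d/z\le d/5$ points of $S$, and then $|f\triangle g|\le\ell+d/5$. Hence
\[
 \mathbb E\,2^{-|f\triangle g|}\ge2^{-1-\ell-d/5}.
\]

Now condition on the $t$ points and the coins of $L$, which leaves $f$ uniform. The $2^t$ possible labellings give a list of at most $2^t$ candidates for $g$, and this list does not depend on $f$. A fixed candidate $g'$ disagrees with $f$ at each point independently with probability $1/2$, so $\mathbb E\,2^{-|f\triangle g'|}=(3/4)^d$. Summing over the list and using $(3/4)^5<1/4$ gives
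\[
 \mathbb E\,2^{-|f\triangle g|}\le2^t(3/4)^d\le2^{t-2d/5}.
\]
Comparing exponents yields $d/5\le t+\ell+1$. \qed
\end{prf}

\begin{thm}
\label{thm:main}
If $\mathcal C$ is polynomially learnable and closed under exception lists, then it has a $\delta$-independent Occam algorithm.
\end{thm}

\begin{prf}
Let $T(n,y)\ge5$ be an integer polynomial that bounds the running time of $L$ on $t(n,y)$ examples, and hence the size of its output. Since $t$ and $T$ are polynomially bounded, there is an integer $k\ge1$ with
\begin{equation}
\label{eq:k}
 t\bigl(n,T(n,y)\bigr)+1\le(ny)^k\qquad\text{for all }n\ge1,\ y\ge2.
\end{equation}
Given an $m$-sample $M$, set $y=\lfloor m^{1/(k+1)}\rfloor+1$ and proceed as follows.
\begin{enumerate}
\item Run $L$ on $t(n,y)$ independent uniform draws from $M$. Let $h$ be its output and $E$ the set of points of $M$ that $h$ misclassifies.
\item Perform $m$ independent rounds of step 1, and output $\ExList(h,E)$ for a round with the smallest $|E|$.
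\end{enumerate}
This algorithm reads only $M$, runs in polynomial time, and is always consistent.

Let the target have size at most $s$. If $s\le y$, each round gives $|E|\le m/y$ with probability at least $1/2$. If $s>y$, each round gives $|E|\le m\le sm/y$. In both cases the output lies, with probability at least $1-2^{-m}$, in
\[
 H_{s,n,m}=C_n\bigl(T(n,y),\,sm/y\bigr).
\]
By Lemma \ref{lem:dimension}, \eqref{eq:k} and $m^{1/(k+1)}<y\le2m^{1/(k+1)}$,
\[
 \VC(H_{s,n,m})\le5\bigl((ny)^k+sm/y\bigr)\le5\bigl((2n)^k+s\bigr)\,m^{k/(k+1)}.
\]
So we may take $p(s,n)=5((2n)^k+s)$ and $\alpha=k/(k+1)$. \qed
\end{prf}

One may prefer the dimension bound to cover every output of the randomised algorithm. Either of the following changes achieves this, with the same $p$ and $\alpha$.
\begin{itemize}
\item Output $h$ unpatched if the smallest list has $|E|>m/y$. The input is still only $M$, and (b) holds on every run. Consistency holds with probability at least $1-\delta$ once $m\ge s^{k+1}+\log_2(1/\delta)$. This matches the conventions of \cite[Section 2.1 and Lemma 6]{keinath}, where $\delta$ is the probability of an inconsistent output and the sample is polynomially large in $s$ and $1/\delta$.
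\item If $s$ is supplied, as in \cite{board}, repeat step 1 until $|E|\le sm/y$. Every output then satisfies both (a) and (b), and the expected number of rounds is at most two.
\end{itemize}

\section{Conclusion}

The $\delta$-independent form of Board and Pitt's theorem follows from using the learner twice. On the input sample, it produces a small hypothesis with few mistakes. On a shattered set, it shows that small hypotheses with few patches form a class of low dimension. Closure under exception lists serves only to write the patched hypothesis as a member of $\mathcal C$. The argument does not address classes without that property.

\appendix

\section{Deterministic Occam algorithms}

Here we show that the failure probability can be removed altogether. The algorithms below receive only the sample, always halt in polynomial time, are always consistent, and satisfy the dimension bound for the set of all their outputs. Unlike Section \ref{sec:proof}, this supplement depends on the machine model and uses the following published results.

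\begin{itemize}
\item \emph{Umans} \cite{umans}. Let $\mathrm{CC}(Y)$ be the circuit complexity of the function whose truth table is the string $Y$, padded with zeros to a power of two. There are an integer $\gamma\ge1$ and a polynomial-time algorithm that maps $(Y,1^B)$ to a nonempty multiset $\Omega$ of $B$-bit strings with the following property. If $\mathrm{CC}(Y)\ge B^\gamma$, then every circuit of size at most $B$ accepts a uniform element of $\Omega$ and a uniform $B$-bit string with probabilities differing by at most $1/B$.
\item \emph{Goldberg and Jerrum} \cite{goldberg}. A family of sets with $u$ real parameters, whose membership test takes at most $v$ arithmetic operations and comparisons, has VC dimension $O(uv)$.
\item \emph{Sauer} \cite{sauer}. A family of VC dimension $D$ on $w$ points has at most $(w+1)^D$ members.
\end{itemize}

Part (i) below follows Goldreich and Wigderson \cite{goldreich} in drawing the randomness from the input itself. This fails on a few inputs, but a few extra hypotheses barely change the VC dimension. Part (ii) applies the method of Cucker et al.\ \cite{cucker}, in which a real constant serves as advice.

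\begin{thm}
\label{thm:deterministic}
The Occam algorithm in Theorem \ref{thm:main} can be taken to be deterministic, possibly with different $p$ and $\alpha$, in each of the following models (in both, $L$ may toss fair coins):
\begin{enumerate}
\item[(i)] Turing machines, with the points of $X_n$ encoded by strings of a common length polynomial in $n$;
\item[(ii)] Blum-Shub-Smale machines, which have unit-cost real arithmetic and comparisons and finitely many built-in real constants.
\end{enumerate}
\end{thm}

\begin{prf}
(i) Let $K$ be a constant, fixed below. Repeat examples so that $m=y^K$, where $y\ge2$ is a power of two chosen as small as possible. This multiplies $m$ by at most $2^K$. Index the examples by $K$-digit numbers in base $y$. A round of step 1, with this $y$, is determined by $K+1$ bit strings: $r_0$ holds the coins of $L$, and $r_j$, for $1\le j\le K$, holds the $j$th digits of the $t(n,y)$ drawn indices.

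Fix one example of $M$ and all the strings but one. Each draw then has at most $y$ possible outcomes. By hard-wiring these outcomes we obtain a circuit that reads the remaining string and decides whether the round misclassifies the fixed example. Its size, and the length of each $r_j$, are at most $B=(ny)^a$, where the integer $a\ge1$ depends on $\mathcal C$ and $L$ but not on $K$. Pad each $r_j$ to $B$ bits and set $K=\max(k,2a\gamma)+1$.

The algorithm computes $\Omega$ from the encoding $Y$ of $M$. It runs a round for every $(r_0,\dots,r_K)\in\Omega^{K+1}$, and outputs $\ExList(h,E)$ for the first round with the smallest $|E|$. It is deterministic, consistent and polynomial-time.

Suppose first that $\mathrm{CC}(Y)\ge B^\gamma$. If $s\le y$, then for uniform strings the expected fraction of misclassified examples is at most $2/y$. Replace the strings, one at a time, by independent uniform elements of $\Omega$. By conditioning on the other strings and averaging over the examples, we see that each replacement changes this expectation by at most $1/B\le1/y$. So some round has $|E|\le(K+3)m/y$. Whether or not $s\le y$, the output therefore lies in
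\[
 H=C_n\bigl(T(n,y),\,(K+3)sm/y\bigr),
\]
and Lemma \ref{lem:dimension} gives $\VC(H)\le5((ny)^k+(K+3)sy^{K-1})$.

For given $n$ and $m$, each remaining sample is determined by a circuit of size less than $B^\gamma$ on $O(B)$ inputs. These samples contribute at most $N=2^{O(B^{2\gamma})}$ further outputs. Adding $N$ sets to a class $H$ of dimension $d$ gives dimension at most $d+1+\log_2N$. Indeed, suppose the enlarged class shatters $d'>d$ points. Some labelling of $d+1$ of them is missed by $H$, so all its $2^{d'-d-1}$ extensions come from the added sets.

The set of all outputs thus has VC dimension $O((n^k+s+n^{2a\gamma})\,y^{K-1})$, and $y^{K-1}=m^{1-1/K}$.

(ii) Pad $m$ to a power of two and take $y$ as in Theorem \ref{thm:main}. For given $n$ and $m$, a round uses a string $r$ of $R=\mathrm{poly}(n,m)$ fair bits. Let $G_M$ be the set of strings $r$ that give $|E|\le m/y$ on the sample $M$. The test $r\in G_M$ takes polynomially many operations, and its real parameters are $M$ and the machine constants. Hence the sets $G_M$ form a family of VC dimension $D=\mathrm{poly}(n,m)$, with at most $N=(2^R+1)^D$ members.

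A random list of $\lfloor\log_2N\rfloor+1$ strings misses a given set of density at least $1/2$ with probability less than $1/N$. So some list of this length meets every $G_M$ of density at least $1/2$, and in particular every $G_M$ whose target has size at most $y$. Write these lists, in order of $n+m$ and with separators, in the digits of one real constant, from which each can be read in polynomial time. Use the list for $(n,m)$ in place of the random rounds. Then the smallest $|E|$ is always at most $sm/y$, and every output lies in $H_{s,n,m}$. \qed
\end{prf}

\end{document}
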